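# Exact limits of spectral community detection in dependent and thresholded multi-layer networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spectral clustering of the sum of adjacency matrices, or of the debiased sum of their squares, is known to profit from independent layers. It is also applied to layers made by cutting one weighted network at several thresholds, and such layers are strongly dependent. We find the exact signal level at which these algorithms, including row normalization and exact K-means, begin to beat random guessing. The setting is a symmetric two-community block model with equal degree parameters, a fixed number $L$ of layers with fixed densities, and any non-degenerate dependence between layers. With independent layers, the two algorithms lower the required signal-to-noise ratio per layer by factors of $L$ and $\sqrt L$ at best. With thresholded layers of density at most $1/2$, the best possible factors are $\frac12\log L+O(1)$ and $(\frac12\log L)^{1/2}+O(1)$. We also give an example in which debiasing removes the whole benefit of independent layers. Finally, under a monotone likelihood ratio condition, we determine the largest factor that any method can gain from a given set of thresholds.

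**Keywords:** Multi-layer networks, community detection, spectral clustering, dependent layers, thresholding, phase transition

## 1. Introduction

A multi-layer network records several relations among one set of nodes. When the layers share their communities, pooling them can reveal a partition that no single layer shows. Two common ways to pool are to add the adjacency matrices [2], or to add their squares and delete the diagonal [3].

Qing [1] studies row-normalized versions of these methods, called NSoA and NDSoSA, under the multi-layer degree-corrected stochastic block model. Up to logarithms, Theorems 1 and 2 of [1] show that $L$ independent layers relax the required density by factors of $L$ and $\sqrt L$. By comparing upper bounds, [1] argues that NDSoSA is nearly always preferable both to NSoA and to the version without debiasing, NSoSA. It then applies NDSoSA to a stock market network whose eight layers are eight thresholdings of one correlation matrix. This raises two questions. How weak can the signal be before these algorithms stop working? How much of the gain from $L$ survives when the layers come from thresholding?

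For independent layers, Lei, Zhang and Zhu [4] give low-degree evidence that the factor $\sqrt L$ is unavoidable in general, and Huang, Weng and Feng [5] optimize weighted sums of layers. Consistency under an Ising-type dependence between layers is studied in [6]. Eigenvector transitions are classical for one spiked matrix [7]. They are also known for polynomials in independent matrices [8], and explicit formulas exist for independent rectangular blocks with unequal noise levels [9, 10]. The overlap in our Theorem 2 has the same form as in [9, 10]. These works do not cover dependent symmetric binary layers with a deleted diagonal. Moreover, a vanishing overlap does not by itself imply that the labels returned by K-means are uninformative.

We work with two symmetric communities and equal degree parameters. Except in the impossibility part of Theorem 4, the number of layers and their densities are fixed as $n\to\infty$. Our contributions are the following.

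- We give exact thresholds for the labels returned by NSoA, NSoSA and NDSoSA, under any non-degenerate dependence between layers. Below the threshold, the error tends to that of random guessing.
- We show that debiasing never lowers the threshold in this model. For independent layers of density $p$, it raises the threshold exactly when $p>1/(L+1)$.
- We optimize over all thresholded layers of density at most $1/2$. For each of the three algorithms, $L$ such layers are worth at best $(\frac12+o(1))\log L$ independent ones, and this value is attained.
- Under a monotone likelihood ratio condition, we find the exact limit on the gain that any method can obtain from a given set of thresholds.

Section 2 introduces the model and Section 3 recalls the algorithms. Section 4 gives their thresholds and compares them. Section 5 treats thresholded layers, and Section 6 concludes. Proofs are in the Appendix.

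*Notation.* We write $M'$ for the transpose, $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. A scalar added to a matrix stands for that multiple of the identity. Limits of random quantities are in probability as $n\to\infty$.

## 2. The multi-layer block model with dependent layers

Let the labels $x_1,\dots,x_n$ be independent and uniform on $\{\pm1\}$. For $i\le j$, let $U_{ij}=(U_{ij1},\dots,U_{ijL})$ be i.i.d. vectors, independent of $x$, each of whose coordinates is uniform on $[0,1]$. The symmetric adjacency matrices are
$$A_l(i,j)=\mathbf 1\{U_{ijl}\le p_l+h_lx_ix_j/\sqrt n\},\qquad l=1,\dots,L. \tag{1}$$
Each layer follows the model of [1] with $\theta\equiv1$ and a connectivity matrix $B_l$ with entries $p_l\pm h_l/\sqrt n$. Then $\lambda_2(\sum_lB_l^2)=4\|h\|^2/n$, whereas Assumption 4 of [1] asks for at least $cL$. Thus (1) explores how far that assumption can be weakened.

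Let $\Sigma$ be the covariance matrix of $(\mathbf 1\{U_{ijl}\le p_l\})_{l\le L}$, with eigenvalues $\gamma_1\ge\dots\ge\gamma_L$. Put $\sigma_l=\sqrt{p_l(1-p_l)}$.

**Assumption 1.** The number $L$, the vectors $p\in(0,1)^L$ and $h\ne0$, and the law of $U_{ij}$ do not depend on $n$. The matrix $\Sigma$ is positive definite.

Two cases matter most.

- *Independent layers.* The coordinates of $U_{ij}$ are independent, so $\Sigma=\mathrm{diag}(\sigma_l^2)$.
- *Nested layers.* All coordinates of $U_{ij}$ are equal and $p_1>\dots>p_L$, so $\Sigma_{lm}=(1-p_l)p_m$ for $l\le m$. This is the law obtained by cutting independent edge weights at $L$ increasing thresholds.

The signal-to-noise ratio of the best single layer is
$$\lambda=\max_l h_l^2/\sigma_l^2 .$$
The error of an estimate $\hat x\in\{\pm1\}^n$ is $\mathrm{err}=\frac12-|x'\hat x|/(2n)$. The Clustering error used in [1] equals $(2+o(1))\,\mathrm{err}$. We say that a method **succeeds** if $\mathbb P(\mathrm{err}\le\frac12-c)\to1$ for some $c>0$, and that it **fails** if $\mathrm{err}\to\frac12$.

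## 3. Algorithms

Let $D_l$ be the diagonal degree matrix of layer $l$. The three algorithms of [1] use the aggregate matrices
$$\text{NSoA: }\sum_lA_l,\qquad \text{NSoSA: }\sum_lA_l^2,\qquad \text{NDSoSA: }S_{\rm sum}=\sum_l(A_l^2-D_l).$$
*Weighted NSoA* uses $\sum_lw_lA_l$ for a fixed vector $w$ with $w'p>0$. Each algorithm then proceeds as follows.

1. Compute the eigenvectors $v_1,v$ of the two eigenvalues of largest magnitude.
2. Scale each nonzero row of $(v_1,v)$ to unit length.
3. Return a partition of the rows that minimizes the 2-means cost.

## 4. Threshold results

Put $e=\mathbf 1/\sqrt n$ and $u=x/\sqrt n$. Define noise matrices, which are independent of $x$, by
$$X_l(i,j)=\frac{\mathbf 1\{U_{ijl}\le p_l\}-p_l}{\sqrt n},\qquad X_c=\sum_lc_lX_l\ \ (c\in\mathbb R^L),\qquad T_0=\sum_lX_l^2 .$$
Let
$$\psi(s)=s+\operatorname{tr}\Sigma+\sum_k\frac{\gamma_k^2}{s-\gamma_k},\qquad \psi'(s)=1-\sum_k\frac{\gamma_k^2}{(s-\gamma_k)^2}.$$
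For $L\ge2$, the derivative has one zero $s_-$ in $(-\infty,0)$ and one zero $s_+$ in $(\gamma_1,\infty)$. Set $z_\pm=\psi(s_\pm)$.

Below, $M_0$ is either $X_w$ with $w'\Sigma w=1$, or $T_0$ with $L\ge 2$. Its *edges* are $\pm2$ in the first case and $z_\pm$ in the second. Let $\tau$ be the trace of a semicircular family with covariance $\Sigma$. Let $\xi$ be a uniform sign and $Z$ an independent standard normal variable.

**Lemma 1.** Under Assumption 1, the following hold.

(a) For every real noncommutative polynomial $P$, the quantities $n^{-1}\operatorname{tr}P(X)$, $e'P(X)e$ and $u'P(X)u$ tend to $\tau(P)$, and $e'P(X)u\to0$. The empirical law of $(x_i,(P(X)x)_i)$ tends to the law of
$$\big(\xi,\ \tau(P)\xi+(\tau(P^*P)-\tau(P)^2)^{1/2}Z\big).$$

(b) The extreme eigenvalues of $M_0$ tend to its edges. The edges belong to the support of the limiting spectral law and are not atoms.

(c) In spectral norm, $A_l/\sqrt n=\sqrt n\,p_lee'+h_luu'+X_l+o(1)$ and $D_l/n=p_l+o(1)$.

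(d) There is $\delta>0$ such that, with probability tending to one, $\|(z-M_0)v\|\ge\delta$ for both edges $z$ and all unit vectors $v$ with at most $\delta n$ nonzero entries.

The next lemma passes from eigenvectors to labels.

**Lemma 2.** Under Assumption 1, let $v_1,v$ be random orthonormal vectors with $\|v_1-e\|\to0$, and apply steps 2 and 3 to them.

(a) If the empirical law of $(x_i,\sqrt n\,v(i))$ tends to that of $(\xi,a\xi+\sqrt{1-a^2}Z)$ with $0<a<1$, the method succeeds.

(b) If the minimum of $\|(z-M_0)v\|$ over the two edges $z$ tends to zero, the method fails.

### 4.1. Threshold results for NSoA

**Theorem 1.** Under Assumption 1, put $\kappa_w=(w'h)^2/(w'\Sigma w)$. Weighted NSoA succeeds if $\kappa_w>1$ and fails if $\kappa_w\le1$.

NSoA is the case $w=\mathbf 1$. For a single layer, the threshold is $\lambda=1$.

### 4.2. Threshold results for NSoSA and NDSoSA

Define
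$$\kappa=h'(s_+-\Sigma)^{-1}h .$$
If $\kappa>1$, let $s_*>s_+$ be the solution of $h'(s_*-\Sigma)^{-1}h=1$, and put $z_*=\psi(s_*)$.

**Theorem 2.** Suppose that Assumption 1 holds and $L\ge2$.

(a) If $\kappa\le1$, both NSoSA and NDSoSA fail.

(b) If $\kappa>1$, NSoSA succeeds, and its second eigenvector satisfies
$$(u'v)^2\to\frac{\psi'(s_*)}{1+h'\Sigma(s_*-\Sigma)^{-2}h}. \tag{2}$$

(c) If $\kappa>1$ and $z_*+z_->2\sum_lp_l$, NDSoSA succeeds and satisfies (2). If $\kappa>1$ and $z_*+z_-<2\sum_lp_l$, NDSoSA fails.

The case of equality in (c) is not treated. The extra condition arises because debiasing shifts the spectrum to the left. Its lower edge can then exceed the informative eigenvalue in magnitude.

### 4.3. Comparison between the thresholds

**Corollary 1.** Take a fixed number $L\ge2$ of independent layers with $p_l=p$ and $h_l=\sqrt{\lambda p(1-p)}$. NSoA succeeds exactly when $\lambda>1/L$, and NSoSA exactly when $\lambda>1/\sqrt L$. NDSoSA succeeds if $\lambda>1/\sqrt L$ and
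$$L\lambda+\frac1\lambda>2\sqrt L+2\Big(\frac{Lp}{1-p}-1\Big). \tag{3}$$
It fails if either inequality is strictly reversed.

This has three consequences.

- If $p\le1/(L+1)$, then (3) follows from $\lambda>1/\sqrt L$. For NDSoSA to beat guessing in this model, the bound $cL$ on $\lambda_2(\sum_lB_l^2)$ can therefore be lowered to $4p(1-p)\sqrt L/n$, and no further.
- If $p>1/(L+1)$, debiasing strictly raises the threshold. As $L\to\infty$, the critical $\lambda$ of NDSoSA tends to $2p/(1-p)$ instead of zero.
- If $p=1/2$ and $\lambda=2$, NDSoSA fails for every $L\ge2$, although each layer alone suffices. For NSoSA, the overlap (2) equals $(4L-1)/(4L+2)$, which tends to one.

These statements do not contradict the theorems of [1], which assume a stronger signal. They show that the ranking of the algorithms proposed there does not extend to weak signals. Our model has equal expected degrees, so it lacks the degree imbalance that debiasing is designed to correct.

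## 5. The value of thresholded layers

For a given method and type of layers, define the **gain** $G(L)$ as the supremum of $1/\lambda$ over all models on which the method succeeds. The models range over those satisfying Assumption 1 with $L$ layers of density at most $1/2$. Thus the gain is computed for the most favorable densities and signals. One layer has gain 1.

### 5.1. Limits for the three algorithms

Nested layers of similar density are nearly identical. Layers of very different density are nearly uncorrelated, but the sparser one is then negligible in an unweighted sum. The next lemma quantifies this conflict.

**Lemma 3.** For nested layers with $p_1\le1/2$ and $q\in\{1,2\}$,
$$\Big(\sum_l\sigma_l^q\Big)^2\le\Big(1+\tfrac12\log(2^qL)\Big)\sum_{l,m}(\Sigma_{lm})^q .$$

Put
$$H_L=1+\frac13+\dots+\frac1{2L-1},\qquad \bar H_L=1+\tfrac12\log(4L).$$
Both equal $\frac12\log L+O(1)$.

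**Theorem 3.** Let $L\ge2$, with the gain defined under the restrictions above.

(a) For independent layers, $G_{\rm NSoA}(L)=L$ and $G_{\rm NSoSA}(L)=G_{\rm NDSoSA}(L)=\sqrt L$.

(b) For nested layers,
$$H_L\le G_{\rm NSoA}(L)\le1+\tfrac12\log(2L),$$
$$\sqrt{H_L}-4\le G_{\rm NDSoSA}(L)\le G_{\rm NSoSA}(L)\le\min\Big\{\sqrt{2\bar H_L},\ \sqrt{\bar H_L}+4\Big\}.$$

In each case, the method fails whenever $1/\lambda$ is at least the stated upper bound.

| Method | Gain from independent layers | Gain from nested layers |
|---|---|---|
| NSoA | $L$ | $\frac12\log L+O(1)$ |
| NSoSA, NDSoSA | $\sqrt L$ | $(\frac12\log L)^{1/2}+O(1)$ |

To match $m$ independent layers, each algorithm therefore needs $e^{(2+o(1))m}$ thresholds. With eight thresholds, all three gains are below $2.4$. A million thresholds give NDSoSA a smaller gain than 18 independent layers.

**Remark 1.** Without the restriction $p_1\le1/2$, Lemma 3 holds with an extra factor of 2. To see this, apply it separately to the layers of density at most $1/2$ and to the complements of the others, and use that $\Sigma$ has positive entries. The orders $\log L$ and $\sqrt{\log L}$ are unchanged.

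### 5.2. Limits for all methods

For nested layers, set $p_0=1$ and $p_{L+1}=h_0=h_{L+1}=0$, and define
$$\varphi(l)=\frac{h_l-h_{l+1}}{p_l-p_{l+1}},\qquad l=0,\dots,L .$$

**Assumption 2.** The function $\varphi$ is nondecreasing.

This is the monotone likelihood ratio condition: a pair that passes more thresholds is more likely to lie within a community. With $t_l=\log(p_l/(1-p_l))$, put
$$\mathcal M=1+\sum_{l<L}\tanh\frac{t_l-t_{l+1}}4\ \le\ \min\Big\{L,\ 1+\frac{t_1-t_L}4\Big\}.$$

**Theorem 4.** Consider nested layers.

(a) Let $L,p,h$ depend on $n$ in any way for which $p_l\pm h_l/\sqrt n$ are probabilities, nonincreasing in $l$. If Assumption 2 holds and $\limsup\lambda\mathcal M<1$, every method fails.

(b) For fixed $L$, $p$ and $\lambda>1/\mathcal M$, the signal $h=\sqrt\lambda\,\sigma$ satisfies Assumption 2, and weighted NSoA with $w=\Sigma^{-1}\sigma$ succeeds.

For example, if the densities lie in $[1/n,1/2]$ and Assumption 2 holds, no number of thresholds gains more than $1+\frac14\log n$. On the other hand, $\mathcal M$ approaches $L$ when the densities are far apart. The logarithm of $L$ in Theorem 3 is thus the price of giving all layers equal weight.

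That Fisher information governs such thresholds is known [11]. A logarithmic bound, up to constants, on the loss from quantization appears in [12] for hypothesis testing. Theorem 4 gives the exact factor for each set of thresholds. The expression $\mathcal M$ also occurs as the magnitude of a finite subset of the line [13].

## 6. Conclusion

In a symmetric two-community model with fixed layer densities, we have located the thresholds of NSoA, NSoSA and NDSoSA under dependence between layers. The gain from independent layers does not carry over to thresholded ones: for densities at most $1/2$, the number $L$ must be replaced by about $\frac12\log L$. Reweighting the layers can avoid this loss, up to the limit in Theorem 4.

Several questions remain. Theorems 1–3 do not cover vanishing densities, a number of layers growing with $n$, unequal degree parameters, or more than two communities. In addition, the sample correlations thresholded in [1] are dependent across node pairs, while our model retains only the dependence across layers.

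## Appendix A. Proofs

Convergence in probability can be checked along subsequences. We may therefore assume that countably many such limits hold almost surely, and pass to further subsequences along which bounded quantities converge. We do so without further comment.

### A.1. Proof of Lemma 1

Let $W_1,\dots,W_L$ be independent GOE matrices with off-diagonal variance $1/n$, and put $\tilde X_l=\sum_k(\Sigma^{1/2})_{lk}W_k$.

**(a)** We use the standard moment method, conditionally on $x$. Each listed scalar, and each joint moment of the empirical law, is a linear combination of sums of the following form. Take a fixed connected graph, sum over all maps of its vertices into $\{1,\dots,n\}$, and divide by $n$. Each edge contributes an entry of some $X_l$, and some vertices contribute a sign $x_i$.

In the expectation, a node pair used once contributes zero. A pair used twice contributes $\Sigma_{lm}/n$, and a pair used $k\ge3$ times contributes $O(n^{-k/2})$. A connected image with $m$ distinct pairs has at most $m+1$ vertices. Hence only doubled trees contribute in the limit, and they contribute equally for $X$ and $\tilde X$.

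In the variance, only two copies that share a vertex contribute. Their union is connected and has prefactor $n^{-2}$, so the variance is $O(1/n)$. The limits for $X$ and $\tilde X$ therefore agree.

For $\tilde X$, normalized traces converge to $\tau$. Orthogonal invariance gives $f'P(\tilde X)f\to\tau(P)$ and $\|P(\tilde X)f\|^2\to\tau(P^*P)$ for $f\in\{e,u\}$. It also makes the direction of the component of $P(\tilde X)u$ in $u^\perp$ uniform. Since $e'u\to0$, all claims follow.

**(b)** We first identify the limiting law of $T_0$. Rotate the semicircular family so that its members $\mathsf s_k$ are free with variances $\gamma_k$. This preserves the sum of their squares. Put
$$\mathsf R=\Big(z-\sum_k\mathsf s_k^2\Big)^{-1},\qquad g=\tau(\mathsf R),\qquad m_k=\tau(\mathsf s_k\mathsf R\mathsf s_k).$$
Changing the sign of one $\mathsf s_k$ shows that $\tau(\mathsf R\mathsf s_k)=0$ and that $\tau(\mathsf s_j\mathsf R\mathsf s_k)=0$ for $j\ne k$. Semicircular integration by parts gives $m_k=\gamma_kg(1+m_k)$. The definition of $\mathsf R$ gives $zg=1+\sum_km_k$. With $s=1/g$, these identities read
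$$m_k=\frac{\gamma_k}{s-\gamma_k},\qquad z=\psi(s). \tag{4}$$

This is the generalized Marchenko–Pastur equation. By Silverstein and Choi [14], if a real $s\ne0$ is not an eigenvalue of $\Sigma$ and $\psi'(s)>0$, then $\psi(s)$ lies outside the support and $g(\psi(s))=1/s$. So the support lies in $[z_-,z_+]$. As $z$ approaches an edge from outside, $g$ stays bounded and its derivative diverges. Both edges therefore belong to the support and are not atoms. For $X_w$, the limit is the standard semicircle law.

For independent GOE matrices, the norm of every polynomial converges to that of its semicircular limit [15]. This proves (b) for $\tilde X$.

To transfer it, we use the spectrum universality theorem of [16]. Let $Y=Z_0+\sum_iZ_i$ be a symmetric $d\times d$ matrix, where $Z_0$ is deterministic and the $Z_i$ are independent, centered and bounded in norm by $B$. Put
$$\nu^2=\|\mathbb E(Y-Z_0)^2\|,\qquad \nu_*^2=\sup_{\|f\|=\|\tilde f\|=1}\mathbb E\big(f'(Y-Z_0)\tilde f\big)^2.$$
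With probability at least $1-d\exp(-t)$, the spectra of $Y$ and of a Gaussian matrix with the same mean and covariance are within Hausdorff distance
$$C\big(\nu_*t^{1/2}+B^{1/3}\nu^{2/3}t^{2/3}+Bt\big).$$

Apply this with $t=2\log d$ to $X_w$ and to $\begin{pmatrix}I&\mathbf X'\\ \mathbf X&-I\end{pmatrix}$, where $\mathbf X$ stacks $X_1,\dots,X_L$. In both cases $\nu=O(1)$ and $B,\nu_*=O(n^{-1/2})$, so the distance tends to zero. The positive eigenvalues of the second matrix are those of $(1+T_0)^{1/2}$. The different diagonal variance of the GOE changes norms by $o(1)$. This proves (b).

**(c)** Given $x$, the matrix $A_l-np_lee'-\sqrt n\,h_luu'-\sqrt nX_l$ has independent, centered, bounded entries on and above the diagonal. Their variances are $O(n^{-1/2})$. The matrix Bernstein inequality bounds its norm by $O(n^{1/4}\sqrt{\log n})=o(\sqrt n)$. The claim on $D_l$ follows from Hoeffding's inequality.

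**(d)** Fix a unit vector $v$. The norm $\|\mathbf Xv\|$ is a convex, $O(n^{-1/2})$-Lipschitz function of independent bounded vectors, one for each node pair. Also $\mathbb E\|\mathbf Xv\|^2=\operatorname{tr}\Sigma$. By Talagrand's convex distance inequality [17], for fixed $\epsilon>0$ and large $n$,
$$\mathbb P\big(|v'T_0v-\operatorname{tr}\Sigma|>\epsilon\big)\le \exp(-c(\epsilon)n).$$
Hoeffding's inequality gives the same bound for $v'X_wv$ around zero.

The unit vectors with at most $\delta n$ nonzero entries have an $\epsilon$-net of size at most $\binom n{\lfloor\delta n\rfloor}(3/\epsilon)^{\delta n}$. For small $\delta$, a union bound and (b) show that $v'M_0v$ is within $O(\epsilon)$ of its mean for all such $v$. That mean lies strictly between the edges. Since $\|(z-M_0)v\|\ge|z-v'M_0v|$, the claim follows. ∎

### A.2. Proof of Lemma 2

Put $y_i=\sqrt n\,v(i)$ and $\omega(y)=(1,y)/\sqrt{1+y^2}$. The normalized row $r_i$ satisfies $\|r_i-\omega(y_i)\|\le2|\sqrt n\,v_1(i)-1|$. Hence
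$$n^{-1}\sum_i\|r_i-\omega(y_i)\|^2\to0. \tag{5}$$
A partition with proportions $\pi,1-\pi$ and centers $c_1,c_2$ has between-cluster variance $\Gamma=\pi(1-\pi)\|c_1-c_2\|^2$. An optimal 2-means partition maximizes $\Gamma$ and assigns every row to a nearest center.

**(a)** Let $Y=a\xi+\sqrt{1-a^2}Z$. This is a limit of normalized Rademacher sums, so Szarek's inequality [18] gives $\mathbb E|Y|\ge1/\sqrt2$.

We also have $0\le1-\omega_1(y)\le|y|/3$. Indeed, the substitution $|y|=2t/(1-t^2)$ reduces the upper bound to $3t^3+t^2-3t+1\ge0$ on $[0,1]$. Consequently,
$$\operatorname{Var}\omega_1(Y)\le\tfrac19,\qquad \mathbb E|\omega_2(Y)|\ge\mathbb E|Y|-\tfrac13>0.37 .$$
Splitting by the sign of $y_i$ has limiting $\Gamma=(\mathbb E|\omega_2(Y)|)^2>0.37^2$.

Any limit of optimal centers therefore consists of two distinct points. Their bisector meets the semicircle $\omega(\mathbb R)$ at most twice, and $Y$ has a density. So the limiting partition is $\{Y\in J\}$ and its complement, for an interval $J$ with $\Gamma\ge0.37^2$.

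This interval is not symmetric about zero, because symmetric intervals have $\Gamma\le\operatorname{Var}\omega_1(Y)\le1/9$. Now $\mathbb E[\xi\mathbf 1\{Y\in J\}]$ is the integral over $J$ of an odd function that is positive on $(0,\infty)$. It is therefore nonzero. The intervals with $\Gamma\ge0.37^2$ form a compact family, allowing infinite endpoints. The correlation is thus bounded away from zero, and the method succeeds.

**(b)** All statements in this part hold with probability tending to one.

*Step 1: the optimal centers are separated.* By Lemma 1(d), there is a constant $\epsilon_0>0$ such that more than $\delta n$ indices have $|y_i|>\epsilon_0$. Otherwise $v$ would be within $\epsilon_0$ of a vector with at most $\delta n$ nonzero entries, contradicting the hypothesis.

The $y_i$ have mean square one and mean $o(1)$, because $v\perp v_1$. By Cauchy–Schwarz, a positive fraction of them exceed a positive constant, and a positive fraction lie below a negative constant. Splitting by sign and using (5) gives $\Gamma\ge c$ for a constant $c>0$. The optimal centers therefore satisfy $\|c_1-c_2\|^2\ge4c$.

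*Step 2: few rows lie near the boundary.* Put $d(r)=\|r-c_2\|^2-\|r-c_1\|^2$ and fix a small $\eta>0$. Suppose that $\mu n$ rows of the first cluster have $d(r_i)\le\eta$. Moving them to the second cluster, with the centers fixed, raises the cost by at most $n\mu\eta$.

Each moved row satisfies $(r_i-c_2)'(c_1-c_2)\ge\|c_1-c_2\|^2/2$. Recomputing the second center thus lowers the cost by at least $n\mu^2\|c_1-c_2\|^2/4\ge nc\mu^2$. Optimality forces $\mu\le\eta/c$. The same holds for the other cluster.

Let $\chi$ denote truncation to $[-1,1]$, and put $\phi_{c_1,c_2}(y)=\chi(d(\omega(y))/\eta)$. Together with (5), we obtain
$$n^{-1}\sum_i|\hat x_i-\phi_{c_1,c_2}(y_i)|\le2\eta/c+o(1). \tag{6}$$

*Step 3: a union bound.* Let $V$ be the span of the eigenvectors of $M_0$ whose eigenvalues are within $\epsilon$ of an edge. This space is independent of $x$. By hypothesis, the distance from $v$ to $V$ tends to zero. By Lemma 1(a,b), for any $\delta_1>0$ we can choose $\epsilon$ so that $\dim V\le\delta_1n$.

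Consider the function
$$(\tilde v,c_1,c_2)\mapsto n^{-1}\sum_ix_i\,\phi_{c_1,c_2}\big(\sqrt n\,\tilde v(i)\big),$$
where $\tilde v$ lies in the unit ball of $V$ and $c_1,c_2$ lie in the unit disc. It is $O(1/\eta)$-Lipschitz. Its domain has an $\eta^2$-net of size at most $(C/\eta^2)^{\delta_1n+4}$. Given $M_0$, at each net point the function exceeds $\eta$ in absolute value with probability at most $2\exp(-\eta^2n/2)$.

For small $\delta_1$, the function is therefore $O(\eta)$ on its whole domain. With (6), this gives $|x'\hat x|/n=O(\eta)+o(1)$. Since $\eta$ is arbitrary, the method fails. ∎

### A.3. Proof of Lemma 3

Put $c_l=(1-p_l)^q$ and $C_m=\sum_{l\le m}c_l$, with $C_0=0$. Then
$$\sum_{l,m}(\Sigma_{lm})^q=\sum_mp_m^q(C_m+C_{m-1}),\qquad \sigma_m^q=(p_m^qc_m)^{1/2}.$$
By Cauchy–Schwarz, the required inequality holds with the factor
$$\sum_m\frac{C_m-C_{m-1}}{C_m+C_{m-1}}=1+\sum_{m\ge2}\tanh\Big(\frac12\log\frac{C_m}{C_{m-1}}\Big)\le1+\frac12\log\frac{C_L}{C_1}.$$
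Finally, $C_L\le L$ and $C_1\ge2^{-q}$. ∎

### A.4. Proof of Theorem 1

Scale $w$ so that $w'\Sigma w=1$, and put $\eta=w'h$. By Lemma 1(c), the aggregate matrix divided by $\sqrt n$ is
$$M=\sqrt n\,(w'p)ee'+\eta uu'+X_w+o(1).$$
Its top eigenvector tends to $e$, and all other eigenvalues are bounded. For any other unit eigenpair $(z,v)$, put $a=u'v$ and $\beta=\sqrt n\,(w'p)e'v$. Then
$$(z-X_w)v=\beta e+\eta au+o(1). \tag{7}$$
In particular, $\beta$ is bounded and $e'v\to0$.

For fixed $y=s+1/s$ with $|s|>1$, let $R(y)=(y-X_w)^{-1}$. By Lemma 1(b), it can be approximated in norm by polynomials in $X_w$. Lemma 1(a) and the semicircle law give
$$f'R(y)f\to1/s,\qquad f'R(y)^2f\to1/(s^2-1),\qquad f\in\{e,u\},$$
and the mixed forms in $e$ and $u$ vanish.

Suppose that $z$ tends to such a point $y$. Solve (7) for $v$ and take inner products with $e$ and $u$. This gives $\beta\to0$ and $a=\eta a/s+o(1)$. Since $\|v\|=1$, we must have $s=\eta$, and
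$$v=\eta aR(y)u+o(1),\qquad a^2\to1-\eta^{-2}. \tag{8}$$

Conversely, let $|\eta|>1$ and $y=\eta+1/\eta$. The projection of $R(y)u$ onto $e^\perp$ has Rayleigh quotient $y+o(1)$ for $M$. If $\eta<-1$, this produces an eigenvalue below $y+o(1)$. If $\eta>1$, the min–max principle on the span of this vector and $e$ puts the second eigenvalue above $y-o(1)$. In either case, the second selected eigenvector satisfies (8). Lemmas 1(a) and 2(a) give success.

If $|\eta|\le1$, no bounded eigenvalue has a limit outside $[-2,2]$. By interlacing, the second selected eigenvalue has magnitude tending to 2. For $y$ just outside the corresponding edge, $\|R(y)(z-X_w)\|\le1+o(1)$. So (7) gives
$$\beta^2+\eta^2a^2\le s^2-1+o(1).$$
Letting $|s|\downarrow1$ shows that $(z-X_w)v\to0$. Lemma 2(b) gives failure. ∎

### A.5. Proof of Theorem 2

Let $T=n^{-1}\sum_lA_l^2$ for NSoSA, and $T=n^{-1}S_{\rm sum}+\sum_lp_l$ for NDSoSA. By Lemma 1(c), the two matrices differ by $o(1)$, and the following steps apply to both.

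Since $T=n\|p\|^2ee'+O(\sqrt n)$, its top eigenvector tends to $e$. Its other eigenvalues are bounded, because $T\succeq-o(1)$ and its quadratic form is bounded on $e^\perp$.

*Step 1: resolvent limits.* For fixed $y\notin[z_-,z_+]$, let $s\notin[s_-,s_+]$ solve $\psi(s)=y$, and put $R=R(y)=(y-T_0)^{-1}$. Polynomial approximation, Lemma 1 and (4) give, for $f\in\{e,u\}$,
$$f'Rf\to\frac1s,\qquad f'RX_cf\to0,\qquad f'X_cRX_cf\to c'\Sigma(s-\Sigma)^{-1}c. \tag{9}$$
All mixed forms in $e$ and $u$ vanish. The corresponding limits for $R^2$ are obtained by applying $-d/dy$ to these limits.

*Step 2: the eigenvector equation.* Let $(z,v)$ be a unit eigenpair of $T$ other than the top one. Put $q_l=A_lv/\sqrt n$, so that $\sum_l\|q_l\|^2=z+o(1)$. Define
$$\alpha=\sqrt n\,e'v,\qquad a=u'v,\qquad \beta=\sqrt n\sum_lp_le'q_l,\qquad b=\sum_lh_lu'q_l .$$
Lemma 1(c) gives
$$q_l=X_lv+\alpha p_le+ah_lu+o(1),\qquad zv=\sum_lX_lq_l+\beta e+bu+o(1).$$
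These equations show that all four coefficients are bounded, and that
$$(z-T_0)v=r+o(1),\qquad r=\beta e+\alpha X_pe+bu+aX_hu. \tag{10}$$
By Step 1,
$$\|R(y)r\|^2=\frac{(\beta^2+b^2)s^{-2}+\alpha^2p'\Sigma(s-\Sigma)^{-2}p+a^2h'\Sigma(s-\Sigma)^{-2}h}{\psi'(s)}+o(1). \tag{11}$$

*Step 3: eigenvalues outside the edges.* Suppose that $z\to y\notin[z_-,z_+]$. Then $v=R(y)r+o(1)$. Substituting this into the definitions of the four coefficients and using (9), we get
$$\frac{\alpha}{\sqrt n}=\frac\beta s+o(1),\qquad \frac\beta{\sqrt n}=\alpha s\,p'(s-\Sigma)^{-1}p+o(1),$$
$$a=\frac bs+o(1),\qquad b=as\,h'(s-\Sigma)^{-1}h+o(1).$$
The matrix $s(s-\Sigma)^{-1}$ is positive definite, so $\alpha,\beta\to0$. Since $\|v\|=1$, the pair $(a,b)$ cannot also vanish. Hence $h'(s-\Sigma)^{-1}h=1$.

This is impossible for $s<0$. For $s>s_+$, it forces $\kappa>1$ and $s=s_*$. In that case
$$v=aR(z_*)(s_*u+X_hu)+o(1), \tag{12}$$
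and (11) gives the value (2) for the limit of $a^2$. This value lies in $(0,1)$. By Lemma 1(a), the vector $v$, up to sign, satisfies the hypothesis of Lemma 2(a).

*Step 4: the outlier exists when $\kappa>1$.* Put $v_0=R(z_*)(s_*u+X_hu)$ and $Y_l=X_l+h_luu'$. By (9),
$$u'v_0\to1,\qquad u'X_hv_0+\|h\|^2\to s_*,\qquad e'v_0\to0,\qquad e'Y_lv_0\to0.$$
The first two limits imply $\sum_lY_l^2v_0=z_*v_0+o(1)$.

Replace $v_0$ by its projection onto $e^\perp$. The map $f\mapsto(A_lf/\sqrt n)_{l\le L}$ sends $e$ to $\sqrt n(p_le)_l+O(1)$ and $v_0$ to $(Y_lv_0)_l+o(1)$. The cosine between these images tends to zero. So the Rayleigh quotient of $T$ is at least $z_*-o(1)$ on the span of $e$ and $v_0$. By the min–max principle and Step 3, the second largest eigenvalue of $T$ tends to $z_*$.

*Step 5: eigenvalues at the edges.* Suppose that $z$ tends to an edge. For $y$ outside that edge, $\|R(y)(z-T_0)\|\le1+o(1)$. Thus (10) gives $\|R(y)r\|\le1+o(1)$.

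As $y$ approaches the edge, $s\to s_\pm\ne0$ and $\psi'(s)\to0$. By (11), all four coefficients must tend to zero. Hence $(z-T_0)v\to0$, which is the hypothesis of Lemma 2(b).

*Step 6: the selected eigenvector.* The matrix $T$ differs from $T_0$ by a matrix of bounded rank and a matrix of norm $o(1)$. Interlacing, Lemma 1(b) and Step 3 show that its smallest eigenvalue tends to $z_-$. They also show that its second largest eigenvalue tends to $z_+$ when $\kappa\le1$.

NSoSA selects the second largest eigenvalue. NDSoSA selects whichever of the second largest and the smallest is farther from $\sum_lp_l$. If $\kappa\le1$, both candidates tend to edges, and both methods fail by Step 5. If $\kappa>1$, NSoSA selects the outlier and succeeds. NDSoSA selects the outlier when $z_*+z_->2\sum_lp_l$, and the lower edge when the inequality is reversed. This proves the theorem. ∎

### A.6. Proof of Corollary 1

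Here $\kappa_{\mathbf 1}=L\lambda$ and $\kappa=\sqrt L\lambda$. In units of $p(1-p)$,
$$s_\pm=1\pm\sqrt L,\qquad z_\pm=(1\pm\sqrt L)^2,\qquad s_*=1+L\lambda,\qquad z_*=L+1+L\lambda+\frac1\lambda,$$
and $\sum_lp_l=L/(1-p)$. Substitute these values into Theorems 1 and 2. ∎

### A.7. Proof of Theorem 3

**(a)** For independent layers, Cauchy–Schwarz gives $\kappa_{\mathbf 1}\le L\lambda$. Since $\psi'(s_+)=0$, it also gives
$$\kappa\le\lambda\sum_l\frac{\sigma_l^2}{s_+-\sigma_l^2}\le\lambda\sqrt L.$$
Corollary 1 with $p\le1/(L+1)$ shows that both bounds are sharp.

**(b), upper bounds.** Lemma 3 with $q=1$ gives $\kappa_{\mathbf 1}\le\lambda(1+\frac12\log(2L))$. Theorem 1 then proves the claim for NSoA.

Put $F=\|\Sigma\|_F$. Lemma 3 with $q=2$ gives $\operatorname{tr}\Sigma\le F\sqrt{\bar H_L}$. By Theorem 2(a), it remains to prove that
$$\kappa\le\lambda\min\Big\{\frac{\sqrt2\operatorname{tr}\Sigma}F,\ \frac{\operatorname{tr}\Sigma}F+4\Big\}. \tag{13}$$

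Let $m=s_+-\gamma_1$ and $t=\gamma_1/m$. The equation $\psi'(s_+)=0$ implies $1\ge t^2+(F^2-\gamma_1^2)/s_+^2$. Therefore
$$F^2/m^2\le t^2+(1-t^2)(1+t)^2=2-(t^2+t-1)^2\le2 .$$
Since $\kappa\le\|h\|^2/m\le\lambda\operatorname{tr}\Sigma/m$, the first bound in (13) follows.

The same equation implies $s_+\ge2\gamma_1$ and $s_+\ge F$. The Neumann series shows that $(s_+-\Sigma)^{-1}$ has nonnegative entries. Hence
$$\frac\kappa\lambda\le\sigma'(s_+-\Sigma)^{-1}\sigma\le\frac{\|\sigma\|^2}{s_+}+\frac{2\sigma'\Sigma\sigma}{s_+^2}\le\frac{\operatorname{tr}\Sigma}F+\frac{2\sigma'\Sigma\sigma}{F^2}.$$
In terms of the log-odds $t_l$,
$$\Sigma_{lm}=\sigma_l\sigma_m\exp(-|t_l-t_m|/2). \tag{14}$$
It follows that
$$2F^2-\sigma'\Sigma\sigma=\sum_{l,m}\sigma_l^2\sigma_m^2\,k(t_l-t_m),\qquad k(t)=2\exp(-|t|)-\exp(-|t|/2).$$
The Fourier transform of $k$ is $4/(1+\zeta^2)-4/(1+4\zeta^2)\ge0$, so this sum is nonnegative. This gives the second bound in (13). The inequality $G_{\rm NDSoSA}\le G_{\rm NSoSA}$ is immediate from Theorem 2.

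**(b), lower bounds.** Take $h=\sqrt\lambda\,\sigma$. For NSoA, let $p_l=\epsilon/(2l-1)^2$. As $\epsilon\downarrow0$,
$$\Big(\sum_l\sigma_l\Big)^2\sim\epsilon H_L^2,\qquad \mathbf 1'\Sigma\mathbf 1\sim\sum_l(2l-1)p_l=\epsilon H_L.$$
So $\kappa_{\mathbf 1}\to\lambda H_L$, and $G_{\rm NSoA}(L)\ge H_L$.

For NDSoSA, let $p_l=\epsilon/(2l-1)$. Then $\Sigma/\epsilon$ tends to the positive definite matrix $\Sigma^0$ with entries $1/(2\max(l,m)-1)$. It satisfies $\operatorname{tr}\Sigma^0=\|\Sigma^0\|_F^2=H_L$. Also $\|\Sigma^0\|\le4$, by Schur's test and the bound $\sum_mm^{-1/2}/\max(l,m)\le4l^{-1/2}$. Since $s_+\le\gamma_1+F$ and $\kappa\ge\|h\|^2/s_+$,
$$\liminf_{\epsilon\downarrow0}\frac\kappa\lambda\ge\frac{H_L}{\sqrt{H_L}+4}\ge\sqrt{H_L}-4 .$$

It remains to check the extra condition in Theorem 2(c). For every positive definite $\Sigma$ with $L\ge2$,
$$z_+-\operatorname{tr}\Sigma=\min_{s>\gamma_1}\Big(s+\sum_k\frac{\gamma_k^2}{s-\gamma_k}\Big)>2F>\min_{s>0}\Big(s+\sum_k\frac{\gamma_k^2}{s+\gamma_k}\Big)=\operatorname{tr}\Sigma-z_- .$$
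Applied to $\Sigma^0$, this shows that $(z_++z_--2\operatorname{tr}\Sigma)/\epsilon$ has a positive limit. On the other hand, $\sum_lp_l-\operatorname{tr}\Sigma=O(\epsilon^2)$. For small $\epsilon$ and $\kappa>1$, we thus have $z_*+z_->z_++z_->2\sum_lp_l$, and NDSoSA succeeds. ∎

### A.8. Proof of Theorem 4

Let $\mathbb P_0$ be the model with $h=0$, and put $N_{ij}=\sum_lA_l(i,j)$. The counts $N_{ij}$ determine the layers. The likelihood ratio given $x$ is
$$\mathcal L_x=\prod_{i\le j}\Big(1+\frac{x_ix_j\varphi(N_{ij})}{\sqrt n}\Big).$$
Put $w_l=\varphi(l)-\varphi(l-1)$, so that $\varphi(N_{ij})=\varphi(0)+\sum_lw_lA_l(i,j)$. Under $\mathbb P_0$, this variable is centered and has covariance $h_l$ with $A_l(i,j)$. Hence $\Sigma w=h$, and its variance is $\mathcal I=w'\Sigma w=w'h$.

By (14), the correlation matrix of $\Sigma$ is that of a Gaussian Markov chain with successive correlations $\varrho_l=\exp(-(t_l-t_{l+1})/2)$. Factoring the density of this chain gives
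$$\sigma'\Sigma^{-1}\sigma=1+\sum_{l<L}\frac{(1-\varrho_l)^2}{1-\varrho_l^2}=\mathcal M .$$

**(a)** Assumption 2 says that $w\ge0$. By Cauchy–Schwarz,
$$\mathcal I=w'h\le\sqrt\lambda\,w'\sigma\le\sqrt{\lambda\,\mathcal I\,\mathcal M}.$$
Thus $\mathcal I\le\lambda\mathcal M\le1-\epsilon$ for some $\epsilon>0$ and all large $n$.

We finish with a second moment argument in the manner of [19]. Let $\tilde x$ be an independent copy of $x$, and put $Q=x'\tilde x/\sqrt n$. Then
$$\mathbb E_0[\mathcal L_x\mathcal L_{\tilde x}]=\prod_{i\le j}\Big(1+\frac{\mathcal I\,x_ix_j\tilde x_i\tilde x_j}n\Big)\le \exp\big(\mathcal I(Q^2+1)/2\big).$$
For any estimator $\hat x$, Cauchy–Schwarz in the Frobenius inner product gives
$$\mathbb E\frac{(x'\hat x)^2}{n^2}=\mathbb E_0\Big\langle\frac{\hat x\hat x'}n,\ \mathbb E_x\Big[\mathcal L_x\frac{xx'}n\Big]\Big\rangle\le\Big(\frac1n\,\mathbb E\big[Q^2\exp(\mathcal I(Q^2+1)/2)\big]\Big)^{1/2}.$$
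Since $\mathbb P(|Q|>t)\le2\exp(-t^2/2)$, the right side is $O(n^{-1/2})$. So every method fails.

**(b)** For $h=\sqrt\lambda\,\sigma$, the number $\varphi(l)$ is the slope of the concave function $\sqrt{\lambda p(1-p)}$ over $[p_{l+1},p_l]$. Hence Assumption 2 holds, and $w=\Sigma^{-1}h$ is nonnegative with $w'p>0$. Finally, $\kappa_w=h'\Sigma^{-1}h=\lambda\mathcal M>1$, so Theorem 1 applies. ∎

## References

[1] H. Qing, Community detection by spectral methods in multi-layer networks, arXiv:2403.12540.

[2] S. Paul, Y. Chen, Spectral and matrix factorization methods for consistent community detection in multi-layer networks, *Annals of Statistics* (2020).

[3] J. Lei, K. Z. Lin, Bias-adjusted spectral clustering in multi-layer stochastic block models, *Journal of the American Statistical Association* (2023).

[4] J. Lei, A. R. Zhang, Z. Zhu, Computational and statistical thresholds in multi-layer stochastic block models, *Annals of Statistics* (2024).

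[5] S. Huang, H. Weng, Y. Feng, Spectral clustering via adaptive layer aggregation for multi-layer networks, arXiv:2012.04646.

[6] J. Zhang, J. Wang, X. Wang, Consistent community detection in inter-layer dependent multi-layer networks, *Journal of the American Statistical Association* (2024).

[7] F. Benaych-Georges, R. R. Nadakuditi, The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices, *Advances in Mathematics* (2011).

[8] S. Belinschi, H. Bercovici, M. Capitaine, On the outlying eigenvalues of a polynomial in large independent random matrices, *International Mathematics Research Notices* (2021).

[9] D. Hong, L. Balzano, J. A. Fessler, Asymptotic performance of PCA for high-dimensional heteroscedastic data, *Journal of Multivariate Analysis* (2018).

[10] T. Z. Baharav, P. B. Nicol, R. A. Irizarry, R. Ma, Stacked SVD or SVD stacked? A random matrix theory perspective on data integration, preprint (2025).

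[11] A. Perry, A. S. Wein, A. S. Bandeira, A. Moitra, Optimality and sub-optimality of PCA I: Spiked random matrix models, *Annals of Statistics* (2018).

[12] A. Pensia, V. Jog, P.-L. Loh, Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities, *IEEE Transactions on Information Theory* (2024).

[13] T. Leinster, S. Willerton, On the asymptotic magnitude of subsets of Euclidean space, *Geometriae Dedicata* (2013).

[14] J. W. Silverstein, S.-I. Choi, Analysis of the limiting spectral distribution of large dimensional random matrices, *Journal of Multivariate Analysis* (1995).

[15] H. Schultz, Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases, *Probability Theory and Related Fields* (2005).

[16] T. Brailovskaya, R. van Handel, Universality and sharp matrix concentration inequalities, *Geometric and Functional Analysis* (2024).

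[17] M. Talagrand, Concentration of measure and isoperimetric inequalities in product spaces, *Publications Mathématiques de l'IHÉS* (1995).

[18] S. J. Szarek, On the best constants in the Khinchin inequality, *Studia Mathematica* (1976).

[19] J. Banks, C. Moore, J. Neeman, P. Netrapalli, Information-theoretic thresholds for community detection in sparse networks, *Conference on Learning Theory* (2016).
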